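\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{On the possible speeds of uniform convergence in Mercer's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be a Mercer kernel on a Lipschitz domain in $\R^n$ with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, and let $C_K^N$ be the uniform error of the first $N$ terms of its Mercer series. For $K\in C^{2m}$, Takhanov proved that $C_K^N=\cO\big((\sum_{i>N}\lambda_i)^{\frac{m}{m+n}}\big)$. We show that $C_K^N=o\big(\lambda_{N+1}^{2m/(2m+n)}\big)$ and prove a full converse. This estimate, the trivial bound $\sum_{i>N}\lambda_i=\cO(C_K^N)$ and the condition $\sum_i i^{2m/n}\lambda_i<\infty$ are the only restrictions: subject to them, one can prescribe the eigenvalues exactly and the errors up to a constant factor, for all $N$ at once. We give such a description for every class $C^s$, $0<s\leq\infty$, and for classes of Sobolev type, and we characterize the compact sets on which the upper bound holds. As applications we find the sharp threshold for continuity of the kernels of fractional powers, the sharp growth of eigenvectors, and a sharp bound for analytic kernels.
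\end{abstract}

\section{Introduction}

Kernel methods in machine learning and Karhunen--Lo\`eve models of random fields often replace a kernel by a finite part of its Mercer series. The mean square error of this replacement is determined by the eigenvalues. The uniform error also depends on the eigenvectors, which are rarely known. In this note we determine exactly what the eigenvalues and the smoothness of a kernel say about the uniform error.

Unless stated otherwise, $\Om\subseteq\R^n$ is the closure of a bounded Lipschitz domain. A Mercer kernel is a continuous, symmetric, positive semidefinite function $K:\Om\times\Om\to\R$. We assume that its integral operator ${\rm O}_K$ on $L_2(\Om)$ has infinite rank. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the positive eigenvalues of ${\rm O}_K$ and let $\phi_1,\phi_2,\ldots$ be corresponding continuous orthonormal eigenvectors. Write $(u\otimes v)(\x,\y)=u(\x)v(\y)$ and $K_N=K-\sum_{i\leq N}\lambda_i\phi_i\otimes\phi_i$ for $N\geq0$. By Mercer's theorem and the Cauchy--Schwarz inequality,
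$$
C_K^N:=\sup_{\x,\y\in\Om}|K_N(\x,\y)|=\sup_{\x\in\Om}\sum_{i>N}\lambda_i\phi_i(\x)^2\to0 .
$$

The class $C^s$ consists of restrictions of functions on the whole space that have bounded continuous derivatives up to order $\lfloor s\rfloor$. If $s$ is not an integer, the derivatives of top order must also be H\"older continuous with exponent $s-\lfloor s\rfloor$. We put $C^\infty=\bigcap_sC^s$. For $K\in C^{2m}$, Takhanov~\cite{Tak} gave the bounds\footnote{The proof of the second bound in~\cite{Tak} uses the Gagliardo--Nirenberg inequality on $\Om\times\Om$ with the exponent of dimension $n$. With the exponent of dimension $2n$ it gives the power $\frac{m}{2m+2n}$. Theorem~\ref{main} implies the rate as stated.}
\begin{equation}\label{old}
C_K^N=\cO\Big(\big(\textstyle\sum_{i>N}\lambda_i\big)^{\frac{m}{m+n}}\Big),\qquad
C_K^N=\cO\Big(\big(\textstyle\sum_{i>N}\lambda_i^2\big)^{\frac{m}{2m+n}}\Big).
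\end{equation}

We ask for all relations between the eigenvalues and the errors. Let $\lambda=(\lambda_i)_{i\geq1}$ and $c=(c_N)_{N\geq0}$ be positive nonincreasing sequences tending to zero. We say that the pair $(\lambda,c)$ \emph{occurs} in a class if the class contains a Mercer kernel $K$ whose sequence of positive eigenvalues is exactly $\lambda$ and which satisfies $C_K^N\asymp c_N$ for some choice of eigenvectors. Here $\asymp$ means that the ratio stays between two positive constants. Integrating $K_N$ over the diagonal gives the necessary condition
\begin{equation}\label{trace}
\sum_{i>N}\lambda_i=\cO(c_N).
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let $0<s\leq\infty$. A pair $(\lambda,c)$ occurs in $C^s$ if and only if it satisfies~\eqref{trace} and
\begin{enumerate}
\item[(a)] $c_N=\cO\big(\lambda_{N+1}^{s/(s+n)}\big)$, when $s$ is finite and not an integer;
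\item[(b)] $c_N=o\big(\lambda_{N+1}^{s/(s+n)}\big)$, when $s$ is an odd integer;
\item[(c)] $c_N=o\big(\lambda_{N+1}^{s/(s+n)}\big)$ and $\sum_i i^{s/n}\lambda_i<\infty$, when $s$ is an even integer;
\item[(d)] $c_N=\cO\big(\lambda_{N+1}^{1-\varepsilon}\big)$ for every $\varepsilon>0$, when $s=\infty$.
\end{enumerate}
\end{theorem}

Thus $C_K^N=o\big(\lambda_{N+1}^{2m/(2m+n)}\big)$ for $K\in C^{2m}$, which improves both bounds in~\eqref{old} for every such kernel. If $\lambda_i\asymp i^{-a}$, the decay exponents $\frac{(a-1)m}{m+n}$ and $\frac{(2a-1)m}{2m+n}$ are replaced by $\frac{2am}{2m+n}$. No further improvement is possible, even for a single spectrum: if $\lambda$ is the spectrum of some $C^{2m}$ kernel and $\varepsilon_N\downarrow0$, then another $C^{2m}$ kernel with the same spectrum has
$$
C_K^N\asymp\sum_{i>N}\lambda_i+\varepsilon_N\lambda_{N+1}^{2m/(2m+n)} .
$$
Together with Lemma~\ref{sequence} below, the theorem also gives $C_K^N=\cO(N^{-s/n})$ for every $K\in C^s$ with $s<\infty$, and $C_K^N=o(N^{-s/n})$ if $s$ is an integer.

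The theorems of~\cite{Tak} contain an integrability parameter $p$, and this scale can be described as well. For a multi-index $\alpha$ put $D_\alpha=\sum_i\lambda_i(\partial^\alpha\phi_i)^2$. Let $\cW^m_p$ be the class of Mercer kernels such that all $\phi_i$ lie in the Sobolev space $W^m_p(\Om)$ and $\sqrt{D_\alpha}\in L_p(\Om)$ for $|\alpha|\leq m$. If $K\in C^{2m}$ and $|\alpha|\le m$, then $D_\alpha(\x)=\partial^\alpha_\x\partial^\alpha_\y K(\x,\y)|_{\y=\x}$ by~\cite[Section 2]{Tak}. Hence Mercer kernels of class $C^{2m}$ belong to $\cW^m_p$ for every $p$.

\begin{theorem}\label{sobolev}
Let $m\geq1$, $1\leq p\leq\infty$ and $p>\frac nm$.

(i) Let $\theta=(1+\frac{2m}{n}-\frac2p)^{-1}$ and let $A$ be the least constant in the Gagliardo--Nirenberg inequality~\cite{Nir}
\begin{equation}\label{GN}
\|u\|_{L_\infty}\leq A\Big(\|u\|_{L_2}^{1-\theta}\max_{|\alpha|=m}\|\partial^\alpha u\|_{L_p}^\theta+\|u\|_{L_2}\Big),\qquad u\in W^m_p(\Om).
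\end{equation}
Then every $K\in\cW^m_p$ satisfies
\begin{equation}\label{explicit}
\sqrt{C_K^N}\leq A\Big(\lambda_{N+1}^{(1-\theta)/2}\max_{|\alpha|=m}\|\sqrt{D_\alpha}\|_{L_p}^\theta+\lambda_{N+1}^{1/2}\Big).
\end{equation}

(ii) Let $1<p<\infty$ and $\tau=\frac{mp}{n}-1$. A pair $(\lambda,c)$ occurs in $\cW^m_p$ if and only if it satisfies~\eqref{trace}, $\sum_i i^{2m/n}\lambda_i<\infty$ and
\begin{equation}\label{series}
\sum_{N=1}^\infty c_N^{\tau+p/2}\big(\lambda_{N+1}^{-\tau}-\lambda_N^{-\tau}\big)<\infty .
\end{equation}
For $p=\infty$ the same holds with~\eqref{series} replaced by $c_N=\cO\big(\lambda_{N+1}^{2m/(2m+n)}\big)$.
\end{theorem}

Inequality~\eqref{explicit} is also valid for kernels of finite rank. For $K=u\otimes u$ and $N=0$ it becomes~\eqref{GN}, and in this sense its constant is optimal. Part (ii) leaves open the endpoint $p=1$.

Finally, we find the exact replacement for the Lipschitz condition in the upper bound. Let $B(\x,h)$ denote the open ball and $|E|$ the Lebesgue measure of a set $E$.

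\begin{theorem}\label{domain}
Let $0<s<\infty$ and let $\Om\subseteq\R^n$ be any compact set such that $|\Om\cap B(\x,h)|>0$ for all $\x\in\Om$, $h>0$. The bound $C_K^N=\cO\big(\lambda_{N+1}^{s/(s+n)}\big)$ holds for all Mercer kernels $K\in C^s$ if and only if there is $\delta>0$ such that
\begin{equation}\label{density}
|\Om\cap B(\x,h)|\geq\delta h^n\qquad\text{for all }\x\in\Om,\ 0<h\leq1 .
\end{equation}
\end{theorem}

Lipschitz domains satisfy~\eqref{density}. The condition plays a similar role for Sobolev embeddings~\cite{HKT}.

Apart from~\cite{Tak}, the closest upper bounds come from embeddings of the reproducing kernel Hilbert space~\cite{SS}. If this space embeds in $W^r_2(\Om)$ with $r>n/2$, interpolation gives $\sup_\x\sum_i\frac{\lambda_i}{\lambda_i+t}\phi_i(\x)^2=\cO(t^{-n/(2r)})$, as in~\cite[Example K4]{Kal}, and hence $C_K^N=\cO\big(\lambda_{N+1}^{1-n/(2r)}\big)$. For a general $C^{2m}$ kernel one can take only $r=m$, and $1-\frac{n}{2m}<\frac{2m}{2m+n}$. Inequality~\eqref{explicit} is the $L_p$ version of this simple argument; our main contribution is the necessary and sufficient conditions. Rademacher~\cite{Rad} obtains uniform rates for a different expansion, in eigenvectors of operators on Sobolev spaces.

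For the eigenvalues alone much is classical. The estimate $\lambda_N=\cO(N^{-1-s/n})$ goes back to Reade, Ha and K\"uhn~\cite{Reade83,Ha,Kuhn}, and the summability condition for even $s$ on an interval to Ha~\cite{Ha}. Reade~\cite{Reade92} realized every decreasing sequence $\lambda_N=o(N^{-2})$ by a $C^1$ kernel on an interval. These results do not concern $C_K^N$.

\section{Proof of the main theorems}

We first prove the necessary conditions. Then we attach to each pair $(\lambda,c)$ one kernel, which serves for all the classes. For finite $s$ we put $\kappa=\frac{s}{s+n}$. Constants in $\lesssim$ may depend on the fixed data, but not on running indices, points or scales. We write $|\nabla^mf|^2=\sum_{|\alpha|=m}(\partial^\alpha f)^2$ and use two standard facts.

\begin{proposition}[{\cite[Ch.~VI]{Stein}, \cite[Ch.~4]{BrS}}]\label{standard}
(a) There is a bounded linear extension operator $\mathcal E:W^m_p(\Om)\to W^m_p(\R^n)$.

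(b) Let $1\leq q,r\leq\infty$ and $\frac mn+\frac1r-\frac1q>0$. For every cube $Q$ and $f\in W^m_q(Q)$ there is a polynomial $P$ of degree less than $m$ such that
$$
\|f-P\|_{L_r(Q)}\leq C(m,n,q,r)\,|Q|^{\frac mn+\frac1r-\frac1q}\,\|\nabla^mf\|_{L_q(Q)} .
$$
\end{proposition}

Part (b) combines the Sobolev embedding with the Bramble--Hilbert lemma on the unit cube, followed by rescaling.

In the first three lemmas $\Om$ is any compact set as in Theorem~\ref{domain}. We replace a point evaluation by an $L_2$ density with the same moments. This is the local polynomial reproduction of scattered data approximation~\cite{Wen}. Dommel and Pichler~\cite{DP} used such densities to bound the eigenvectors of the Gaussian kernel.

\begin{lemma}\label{basic}
Let $\x\in\Om$, $\rho\in L_2(\Om)$ and $\nu=\delta_\x-\rho(\y)d\y$. Put
$$
I(\nu)=\iint K\,d\nu\,d\nu=\sum_i\lambda_i\Big(\int\phi_i\,d\nu\Big)^2 .
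$$
Then $K_N(\x,\x)\leq2\lambda_{N+1}\|\rho\|_{L_2}^2+2I(\nu)$.
\end{lemma}

\begin{proof}
The two expressions for $I(\nu)$ agree by Mercer's theorem. We have $\phi_i(\x)^2\leq2\langle\phi_i,\rho\rangle^2+2(\int\phi_i\,d\nu)^2$. Multiply by $\lambda_i$, sum over $i>N$, and apply Bessel's inequality to the first sum.
\end{proof}

\begin{lemma}\label{moments}
Assume~\eqref{density} and fix an integer $d\geq0$. For $\x\in\Om$ and $0<h\leq1$ there is $\rho\in L_2(\Om)$, vanishing outside $B(\x,h)$, such that $\|\rho\|_{L_2}^2\lesssim h^{-n}$, $\|\rho\|_{L_1}\lesssim1$, and $\nu=\delta_\x-\rho(\y)d\y$ annihilates all polynomials of degree at most $d$.
\end{lemma}

\begin{proof}
Let $B=B({\mathbf 0},1)$. We claim that $\sup_B|P|\leq C(n,d,\delta)\|P\|_{L_2(E)}$ whenever $\deg P\leq d$, $E\subseteq B$ and $|E|\geq\delta$. Otherwise, by compactness of the unit sphere in the space of these polynomials, there are $P\neq0$ and such sets $E_j$ with $\|P\|_{L_2(E_j)}\to0$. The zero set of $P$ is null, so $|B\cap\{|P|\leq\varepsilon\}|\leq\delta/2$ for some $\varepsilon>0$. Then $\|P\|_{L_2(E_j)}^2\geq\varepsilon^2\delta/2$, a contradiction.

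After rescaling, the functional $P\mapsto P(\x)$ has norm $\lesssim h^{-n/2}$ on the polynomials of degree at most $d$ in $L_2(\Om\cap B(\x,h))$. Let $\rho$ be its Riesz representative. The $L_1$ bound follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{upper}
Assume~\eqref{density} and let $K\in C^s$, $0<s<\infty$. Then $C_K^N=\cO(\lambda_{N+1}^\kappa)$. If $s$ is an integer, then $C_K^N=o(\lambda_{N+1}^\kappa)$.
\end{lemma}

\begin{proof}
Let $d=\lfloor s\rfloor$. On $B(\x,h)\times B(\x,h)$, a fixed $C^s$ extension of $K$ differs from its Taylor polynomial of degree $d$ at $(\x,\x)$ by at most $\varepsilon(h)h^s$. Here $\varepsilon$ is bounded and independent of $\x\in\Om$. For integer $s$ we also have $\varepsilon(h)\to0$ as $h\to0$, by uniform continuity on compact sets.

For $\nu$ from Lemma~\ref{moments}, the measure $\nu\otimes\nu$ annihilates the Taylor polynomial and has total variation $\lesssim1$. Hence Lemma~\ref{basic} gives
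$$
C_K^N\lesssim\lambda_{N+1}h^{-n}+\varepsilon(h)h^s,\qquad0<h\leq1 .
$$
Fix $b\geq1$ and take $h=b\lambda_{N+1}^{1/(s+n)}$ for large $N$. Then $C_K^N\lambda_{N+1}^{-\kappa}\lesssim b^{-n}+b^s\varepsilon(h)$, which proves the first claim. For the second, let $N\to\infty$ and then $b\to\infty$.
\end{proof}

We return to Lipschitz domains. The conditions of Theorems~\ref{main} and~\ref{sobolev}(ii) do not change if $c$ is multiplied by a constant or rounded, up or down, to integer powers of $2$. For a rounded sequence let $a_1>a_2>\cdots$ be its distinct values, so that $a_{k+1}\leq a_k/2$. Define indices $0=i_0<i_1<\cdots$ and lengths $h_k$ by
\begin{equation}\label{levels}
c_N=a_k\quad\text{for }i_{k-1}\leq N<i_k,\qquad\qquad\lambda_{i_k}=a_kh_k^n .
\end{equation}
Thus $h_k$ is the width that a bump $\phi_{i_k}$ must have in order to contribute about $a_k$ to the error.

\begin{lemma}\label{condense}
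Condition~\eqref{series} is equivalent to $\sum_ka_k^{p/2}h_k^{n-mp}<\infty$.
\end{lemma}

\begin{proof}
Put $r=\tau+p/2$ and interpret $\lambda_0^{-\tau}$ as $0$. Writing $a_k^r=\sum_{l\geq k}(a_l^r-a_{l+1}^r)$ and rearranging nonnegative terms, we get
$$
\sum_{N\geq0}c_N^r(\lambda_{N+1}^{-\tau}-\lambda_N^{-\tau})
=\sum_ka_k^r(\lambda_{i_k}^{-\tau}-\lambda_{i_{k-1}}^{-\tau})
=\sum_k(a_k^r-a_{k+1}^r)\lambda_{i_k}^{-\tau}.
$$
Finally, $a_k^r-a_{k+1}^r\asymp a_k^r$ and $a_k^r\lambda_{i_k}^{-\tau}=a_k^{p/2}h_k^{n-mp}$.
\end{proof}

The first half of the next proof is a rearrangement argument familiar from sharp Sobolev embeddings. The second uses the adaptive partitions of Birman and Solomyak~\cite{BS}.

\begin{lemma}\label{necessary}
Let $K\in\cW^m_p$ with $\max(1,\frac nm)<p<\infty$. Then~\eqref{series} holds for $c_N=C_K^N$, and $\sum_ii^{2m/n}\lambda_i<\infty$.
\end{lemma}

\begin{proof}
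Let $f_i$ be the continuous representative of $\mathcal E(\sqrt{\lambda_i}\phi_i)$ and put $G=(\sum_i|\nabla^mf_i|^2)^{1/2}$. Apply the bound for $\mathcal E$ to $\sum_{i\leq L}\pm\sqrt{\lambda_i}\phi_i$, take $p$-th powers and average over the signs. Khintchine's inequality and the limit $L\to\infty$ give
$$
\|G\|_{L_p(\R^n)}\lesssim\sum_{|\alpha|\leq m}\|\sqrt{D_\alpha}\|_{L_p(\Om)}<\infty .
$$

\emph{The errors.} Fix $q$ with $\max(1,\frac nm)<q<p$. Let $g$ be the nonincreasing rearrangement of $G^q$ and put $H_j=2^{jn}\int_0^{2^{-jn}}g$ for $j\geq0$. The function $t^{-1}\int_0^tg$ is nonincreasing and lies in $L_{p/q}(0,\infty)$ by Hardy's inequality. Therefore
\begin{equation}\label{hardy}
\sum_{j\geq0}2^{-jn}H_j^{p/q}<\infty .
\end{equation}
Take $\nu$ from Lemma~\ref{moments} with $d=m-1$ and $h=2^{-j}$, and let $Q$ be the cube of side $2h$ centred at $\x$. A finite sum $f=\sum t_if_i$ with $\sum t_i^2\leq1$ satisfies $|\nabla^mf|\leq G$. By Proposition~\ref{standard}(b) with $r=\infty$,
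$$
\Big|\int f\,d\nu\Big|=\Big|\int(f-P)\,d\nu\Big|\lesssim h^{m-n/q}\|G\|_{L_q(Q)}\lesssim2^{-jm}H_j^{1/q}.
$$
The supremum of the left side over such $f$ is $I(\nu)^{1/2}$. By Lemma~\ref{basic} there is a constant $A_1$ such that
\begin{equation}\label{twoterm}
C_K^N\leq A_1\big(2^{jn}\lambda_{N+1}+2^{-2jm}H_j^{2/q}\big)\qquad\text{for all }N,j\geq0 .
\end{equation}

Round $C_K^N$ down and use the notation~\eqref{levels}, so that $a_k\leq C_K^{i_k-1}$. Let $j(k)$ be the largest integer $j$ with $A_12^{jn}h_k^n\leq\frac12$. Then $h_k\asymp2^{-j(k)}$. If $j(k)=j\geq0$, then~\eqref{twoterm} with $N=i_k-1$ gives $a_k\leq2A_12^{-2jm}H_j^{2/q}$. Since the $a_k$ are distinct powers of $2$,
$$
\sum_{k:\,j(k)=j}a_k^{p/2}h_k^{n-mp}\lesssim2^{-jmp}H_j^{p/q}\,2^{j(mp-n)}=2^{-jn}H_j^{p/q}.
$$
The indices with $j(k)<0$ have $h_k\gtrsim1$ and contribute $\lesssim\sum_ka_k^{p/2}<\infty$. Now~\eqref{series} follows from~\eqref{hardy} and Lemma~\ref{condense}.

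\emph{The eigenvalues.} This time let $q=\min(p,2)$, and put $\sigma=q(\frac mn+\frac12)-1>0$. Since $q\leq2$, Minkowski's inequality gives
\begin{equation}\label{mink}
\sum_i\|u_i\|_{L_q}^2\leq\Big\|\Big(\sum_iu_i^2\Big)^{1/2}\Big\|_{L_q}^2
\end{equation}
for any functions $u_i$. Fix a cube $Q_0\supseteq\Om$ and put
$$
S_j=\{i:2^j\leq i<2^{j+1}\},\qquad G_j=\Big(\sum_{i\in S_j}|\nabla^mf_i|^2\Big)^{1/2},\qquad b_j=\|G_j\|_{L_q(Q_0)} .
$$
By~\eqref{mink}, $\sum_jb_j^2\leq\|G\|_{L_q(Q_0)}^2<\infty$. Fix $j$ and set $\Psi(Q)=|Q|^\sigma\int_QG_j^q$. By Proposition~\ref{standard}(b) with $r=2$ and by~\eqref{mink}, for each cube $Q\subseteq Q_0$ there are polynomials $P_i$ of degree less than $m$ with
$$
\sum_{i\in S_j}\|f_i-P_i\|_{L_2(Q)}^2\lesssim\Psi(Q)^{2/q}.
$$

Let $M\geq1$. Starting from $Q_0$, split a cube $Q$ into $2^n$ equal cubes whenever $\Psi(Q)>|Q_0|^\sigma b_j^qM^{-1-\sigma}$. Cubes of one generation do not overlap, so at most $\min(2^{ln},M^{1+\sigma}2^{-ln\sigma})$ cubes of generation $l$ are split. Summing over $l$, we see that the process ends with a partition into $\lesssim M$ cubes. Let $V\subseteq L_2(\Om)$ consist of the restrictions of piecewise polynomials of degree less than $m$ on this partition. Then $\dim V\leq A_2M$, with $A_2$ independent of $j$ and $M$, and
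$$
\sum_{i\in S_j}\lambda_i\,{\rm dist}(\phi_i,V)^2\lesssim M\cdot b_j^2M^{-2(1+\sigma)/q}=b_j^2M^{-2m/n}.
$$
For large $j$ take $M=2^{j-1}/A_2$. Bessel's inequality gives $\sum_{i\in S_j}{\rm dist}(\phi_i,V)^2\geq2^j-\dim V\geq2^{j-1}$. Hence $2^{j(1+2m/n)}\lambda_{2^{j+1}}\lesssim b_j^2$. Summing over $j$ and using the monotonicity of $\lambda$, we obtain $\sum_ii^{2m/n}\lambda_i<\infty$.
\end{proof}

We turn to sufficiency. Parts (a) and (b) of Theorem~\ref{main} contain no separate condition on the eigenvalues because of the following fact.

\begin{lemma}\label{sequence}
If $t_N=\sum_{i>N}\lambda_i$ is $\cO(\lambda_{N+1}^\kappa)$, then $\lambda_N=\cO(N^{-1-s/n})$. The same holds with $o$ in both places.
\end{lemma}

\begin{proof}
By convexity,
$$
t_{N+1}^{-n/s}-t_N^{-n/s}\geq\frac ns\,\lambda_{N+1}t_N^{-1-n/s}=\frac ns\big(\lambda_{N+1}^\kappa/t_N\big)^{1/\kappa}.
$$
The right side is bounded away from zero in the first case and tends to infinity in the second. So $t_N$ is $\cO(N^{-s/n})$, respectively $o(N^{-s/n})$. It remains to note that $N\lambda_{2N}\leq t_N$.
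\end{proof}

Most eigenvectors of our kernel will be windowed trigonometric functions, a standard system in time-frequency analysis. Let $Q_1=(-2\pi,2\pi)^n$. Choose $w\in C_c^\infty(Q_1)$ with
$$
w({\mathbf 0})>0,\qquad\sum_{\z\in{\mathbb Z}^n}w(\x+2\pi\z)^2=2(2\pi)^{-n}.
$$
To obtain it, take a bump that is positive on $[-\pi,\pi]^n$, divide it by the square root of the periodization of its square, and multiply by a constant. Enumerate $\{1,2,\ldots\}^n$ as $\xi_1,\xi_2,\ldots$ so that the first $R^n$ vectors fill $\{1,\ldots,R\}^n$ for each $R$. Put
$$
e_{2l-1}(\x)=w(\x)\cos(\xi_l\cdot\x),\qquad e_{2l}(\x)=w(\x)\sin(\xi_l\cdot\x).
$$
Periodization shows that these functions are orthonormal in $L_2(\R^n)$. Since $|\xi_l|\lesssim l^{1/n}$, for each integer $r\geq0$ we have
\begin{equation}\label{trig}
\|e_l\|_{C^r}\lesssim l^{r/n},\qquad\|e_l\otimes e_l\|_{C^r}\lesssim l^{r/n}.
\end{equation}
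Case (b) below extends to $n$ dimensions the argument of Chaundy and Jolliffe~\cite{CJ} that Reade used in~\cite{Reade92}.

\begin{lemma}\label{bulk}
Let $\mu_1\geq\mu_2\geq\cdots\geq0$. The kernel $U=\sum_l\mu_le_l\otimes e_l$ belongs to $C^s$ in each of the following cases:
\begin{enumerate}
\item[(a)] $s$ is not an integer and $\mu_l=\cO(l^{-1-s/n})$;
\item[(b)] $s$ is odd and $\mu_l=o(l^{-1-s/n})$;
\item[(c)] $s$ is even and $\sum_ll^{s/n}\mu_l<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (c) is immediate from~\eqref{trig}. In case (a) the series converges in $C^d$, where $d=\lfloor s\rfloor$. By~\eqref{trig} with $r=d$ and $r=d+1$, the increment of a derivative of order $d$ over a distance $t\leq1$ is
$$
\lesssim\sum_ll^{-1-(s-d)/n}\min(1,l^{1/n}t)\lesssim t^{s-d}.
$$

In case (b) put $F(\z)=\sum_l\mu_{2l}\cos(\xi_l\cdot\z)$. Then
$$
U(\x,\y)=w(\x)w(\y)\Big(F(\x-\y)+\sum_l(\mu_{2l-1}-\mu_{2l})\cos(\xi_l\cdot\x)\cos(\xi_l\cdot\y)\Big).
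$$
In the last series, by monotonicity of $\mu$, the terms with $2^j\leq l<2^{j+1}$ have total $C^s$ norm $\lesssim2^{js/n}\mu_{2^j}\lesssim2^{-j}$. So it suffices to show that $F\in C^s$. The series for $F$ converges absolutely in $C^{s-1}$. As $s$ is odd, its termwise derivatives of order $s$ are $\pm\sum_l\mu_{2l}\xi_l^\alpha\sin(\xi_l\cdot\z)$ with $|\alpha|=s$. They are periodic and vanish at ${\mathbf 0}$, so let ${\mathbf 0}\neq\z\in[-\pi,\pi]^n$.

For $R^n\leq L<(R+1)^n$ we claim that
\begin{equation}\label{partial}
\Big|\sum_{l\leq L}\xi_l^\alpha\sin(\xi_l\cdot\z)\Big|\lesssim\min\big(R^{n+s+1}|\z|,\ R^{n+s-1}|\z|^{-1}\big).
\end{equation}
The first bound follows from $|\sin t|\leq|t|$. For the second, the sum over $l\leq R^n$ is the imaginary part of $\prod_{v=1}^n\sum_{k=1}^Rk^{\alpha_v}e^{{\rm i}kz_v}$. By Abel summation, the factor with the largest $|z_v|$ is $\lesssim R^{\alpha_v}|\z|^{-1}$ in modulus. Each other factor is at most $R^{\alpha_v+1}$. The remaining $\cO(R^{n-1})$ terms contribute $\lesssim R^{n+s-1}\lesssim R^{n+s-1}|\z|^{-1}$. This proves~\eqref{partial}.

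Another Abel summation gives
$$
\Big|\sum_{2^{jn}\leq l<2^{(j+1)n}}\mu_{2l}\xi_l^\alpha\sin(\xi_l\cdot\z)\Big|\lesssim\varepsilon_j\min\big(2^j|\z|,(2^j|\z|)^{-1}\big),\qquad\varepsilon_j=2^{j(n+s)}\mu_{2^{jn}}\to0 .
$$
The sum of the right sides over $j\geq J$ is $\lesssim\sup_{j\geq J}\varepsilon_j$, uniformly in $\z$. Hence the series for $F$, grouped in these blocks, converges in $C^s$.
\end{proof}

We now construct the kernel attached to a pair $(\lambda,c)$ satisfying~\eqref{trace}. Multiply $c$ by a constant and round it up, so that $c_N\geq\sum_{i>N}\lambda_i$. In the notation~\eqref{levels} this gives $h_k\leq1$. Passing from $K(\x,\y)$ on $\Om$ to $R^{-n}K(\x/R,\y/R)$ on $R\Om$ preserves the eigenvalues and the smoothness classes, and multiplies $C_K^N$ by $R^{-n}$. After a dilation and a translation we may therefore assume that $\Om$ contains three disjoint cubes $Q_1$, $Q_2=Q_1+\z_2$ and $Q_3=Q_1+\z_3$.

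Call $k$ \emph{narrow} if $h_k\leq k^{-2}$ and \emph{wide} otherwise. There is room to give the narrow bumps disjoint supports. The wide ones may have to overlap, and we make them orthogonal by giving them disjoint sets of frequencies.

\begin{enumerate}
\item List the positive integers other than $i_1,i_2,\ldots$ as $j_1<j_2<\cdots$, and put $\phi_{j_l}=e_l$ and $\mu_l=\lambda_{j_l}$. If the list is finite, let the remaining $\mu_l$ be zero. Then $\mu$ is nonincreasing and $\mu_l\leq\lambda_l$.

\item For wide $k$ put $M_k=\lceil h_k^{-n}\rceil\leq k^{2n}$. Assign to the wide $k$, in increasing order, consecutive blocks $J_k$ of $M_k$ positive integers, starting from $1$. Then $\max J_k\leq k^{2n+1}$. Put
$$
\phi_{i_k}(\x)=M_k^{-1/2}\sum_{l\in J_k}e_{2l-1}(\x-\z_2).
$$

\item For narrow $k$ choose disjoint balls $B(\x_k,h_k)\subseteq Q_3$. They can be placed in a row, because $\sum_k2k^{-2}<4\pi$. Fix $\eta\in C_c^\infty(B({\mathbf 0},1))$ with $\|\eta\|_{L_2}=1$, and put
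$$
\eta_k(\x)=\eta\big((\x-\x_k)/h_k\big),\qquad\phi_{i_k}=h_k^{-n/2}\eta_k .
$$
\end{enumerate}

\begin{lemma}\label{construction}
The series $K=\sum_i\lambda_i\phi_i\otimes\phi_i$ defines a Mercer kernel with positive eigenvalues $\lambda$ and with $C_K^N\asymp c_N$. Moreover, $\lambda_{i_k}\|\phi_{i_k}\|_{L_\infty}^2\asymp a_k$, and for every integer $r\geq0$,
\begin{equation}\label{wide}
\sum_{k\ {\rm wide}}\lambda_{i_k}\|\phi_{i_k}\|_{C^r}^2<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Each of the three families is orthonormal, and they are supported in different cubes. For narrow $k$ we have $\lambda_{i_k}\|\phi_{i_k}\|_{L_\infty}^2=a_k\|\eta\|_{L_\infty}^2$. For wide $k$ we have $a_k\leq\lambda_{i_k}M_k\leq2a_k$ and
$$
w({\mathbf 0})^2M_k=\phi_{i_k}(\z_2)^2\leq\|\phi_{i_k}\|_{L_\infty}^2\leq\|w\|_{L_\infty}^2M_k .
$$
Thus $\lambda_{i_k}\|\phi_{i_k}\|_{L_\infty}^2\asymp a_k$ for all $k$. The other $\phi_i$ are uniformly bounded. Hence, for $i_{k-1}\leq N<i_k$,
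$$
\sum_{i>N}\lambda_i\|\phi_i\|_{L_\infty}^2\lesssim\sum_{i>N}\lambda_i+\sum_{l\geq k}a_l\leq3a_k=3c_N .
$$
So the series converges uniformly, it is the Mercer series of its sum, and $C_K^N\lesssim c_N$. For the same $N$ we have $C_K^N\geq\lambda_{i_k}\|\phi_{i_k}\|_{L_\infty}^2\gtrsim c_N$.

For wide $k$, the norm $\|\phi_{i_k}\|_{C^r}$ grows at most polynomially in $k$ by~\eqref{trig}, while $\lambda_{i_k}\leq a_k\leq2^{1-k}a_1$. This proves~\eqref{wide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have seen that~\eqref{trace} is necessary. The upper bounds on $c_N$ follow from Lemma~\ref{upper}, applied for all finite $s$ in case (d). For $s=2m$ the summability condition follows from Lemma~\ref{necessary}.

Conversely, let $s<\infty$, assume the stated conditions, and take $K$ from Lemma~\ref{construction}. Then
$$
K=\sum_l\mu_le_l\otimes e_l+\sum_{k\ {\rm wide}}\lambda_{i_k}\phi_{i_k}\otimes\phi_{i_k}+\sum_{k\ {\rm narrow}}a_k\eta_k\otimes\eta_k .
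$$
The first sum is in $C^s$ by Lemmas~\ref{sequence} and~\ref{bulk}, since $\mu_l\leq\lambda_l$. The second is in $C^\infty$ by~\eqref{wide}. The terms of the third have disjoint supports, and
\begin{equation}\label{narrow}
\|a_k\eta_k\otimes\eta_k\|_{C^s}\lesssim a_kh_k^{-s}=\big(c_{i_k-1}/\lambda_{i_k}^\kappa\big)^{1+s/n}.
\end{equation}
If $s$ is an integer, these numbers tend to zero, so the third sum converges in $C^s$. If $s$ is not an integer, they are bounded. The $C^{\lfloor s\rfloor}$ norms of the terms are then $\lesssim h_k^{s-\lfloor s\rfloor}\leq k^{-2(s-\lfloor s\rfloor)}$, so the sum converges in $C^{\lfloor s\rfloor}$. An increment of a derivative between two points involves at most two terms, so the H\"older condition follows from~\eqref{narrow}. Hence $K\in C^s$.

If $s=\infty$, condition (d) implies (a) for every noninteger order. The kernel $K$ does not depend on the order, so $K\in C^\infty$.
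\end{proof}

\begin{proof}[Proof of Theorem~\ref{sobolev}]
(i) Consider finite sums $f=\sum_{i>N}t_i\sqrt{\lambda_i}\phi_i$ with $\sum t_i^2\leq1$. They satisfy $\|f\|_{L_2}^2\leq\lambda_{N+1}$ and $|\partial^\alpha f|\leq\sqrt{D_\alpha}$. The supremum of $\|f\|_{L_\infty}$ over them is $\sqrt{C_K^N}$. Applying~\eqref{GN} to $f$ gives~\eqref{explicit}.

(ii) For $p<\infty$ necessity follows from Lemma~\ref{necessary}. For $p=\infty$ it follows from (i) and from the same lemma applied with a large finite exponent.

For sufficiency take $K$ from Lemma~\ref{construction}, and let $|\alpha|\leq m$. The first family contributes $\lesssim\sum_ll^{2m/n}\lambda_l<\infty$ to $D_\alpha$, by~\eqref{trig}. The second contributes a bounded function, by~\eqref{wide}. On $Q_3$, disjointness of the supports gives
$$
\sqrt{D_\alpha}=\sum_{k\ {\rm narrow}}a_k^{1/2}|\partial^\alpha\eta_k| .
$$
For $p<\infty$ it follows that $\|\sqrt{D_\alpha}\|_{L_p(Q_3)}^p\lesssim\sum_ka_k^{p/2}h_k^{n-mp}$, which is finite by Lemma~\ref{condense}. For $p=\infty$ we get $D_\alpha\lesssim\sup_ka_kh_k^{-2m}$ on $Q_3$, which is finite by the identity in~\eqref{narrow} with $s=2m$. Thus $K\in\cW^m_p$.
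\end{proof}

\begin{proof}[Proof of Theorem~\ref{domain}]
Sufficiency is Lemma~\ref{upper}. Suppose that~\eqref{density} fails, and fix $\chi\in C_c^\infty(B({\mathbf 0},1))$ with $0\leq\chi\leq\chi({\mathbf 0})=1$. We choose inductively functions $g_j\in C_c^\infty(\R^n)$, orthogonal in $L_2(\Om)$, and numbers $\lambda_j>0$.

At step $j$, for any $\varepsilon_j>0$ there are $\x_j\in\Om$ and $0<r_j\leq1$ with $|\Om\cap B(\x_j,r_j)|\leq\varepsilon_jr_j^n$. Put
$$
\chi_j(\x)=\chi\big((\x-\x_j)/r_j\big),\qquad v_j=\sum_{l<j}\frac{\langle\chi_j,g_l\rangle_{L_2(\Om)}}{\|g_l\|_{L_2(\Om)}^2}\,g_l,\qquad g_j=\chi_j-v_j .
$$
Then $\|g_j\|_{L_2(\Om)}^2\leq\|\chi_j\|_{L_2(\Om)}^2\leq\varepsilon_jr_j^n$. The earlier $g_l$ are fixed, so we can take $\varepsilon_j$ small enough that $\|v_j\|_{C^s}\leq\frac12$, $\varepsilon_j^\kappa\leq4^{-j}$ and, for $j>1$, $\varepsilon_j<\lambda_{j-1}$. Now $g_j(\x_j)\geq\frac12$, so $g_j\neq0$ in $L_2(\Om)$. Set
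$$
\lambda_j=2^{-j}r_j^s\|g_j\|_{L_2(\Om)}^2\leq\varepsilon_jr_j^{s+n}.
$$

Expanding $(\chi_j-v_j)\otimes(\chi_j-v_j)$ gives $\|g_j\otimes g_j\|_{C^s}\lesssim r_j^{-s}$. Hence $K=\sum_j2^{-j}r_j^sg_j\otimes g_j$ is a Mercer kernel in $C^s$ with eigenvalues $\lambda_1>\lambda_2>\cdots$. For this kernel
$$
C_K^{j-1}\geq2^{-j}r_j^sg_j(\x_j)^2\geq2^{-j-2}\varepsilon_j^{-\kappa}\lambda_j^\kappa\geq2^{j-2}\lambda_j^\kappa ,
$$
so the bound fails.
\end{proof}

\section{Applications}

{\bf Continuity of the kernel of ${\rm O}_K^\gamma$.} Let $K^\gamma=\sum_i\lambda_i^\gamma\phi_i\otimes\phi_i$. Boundedness of $K^\gamma$ on the diagonal is the embedding property used in learning theory~\cite{SS}. In~\cite{Tak} it is derived from additional conditions on the eigenvalues. Smoothness alone is enough above an exact threshold.

\begin{theorem}
Let $0<s<\infty$. If $K\in C^s$ and $\gamma>\frac{n}{s+n}$, then the series for $K^\gamma$ converges absolutely and uniformly. For $\gamma=\frac{n}{s+n}$ there is a Mercer kernel $K\in C^s$ for which it diverges at a point of the diagonal.
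\end{theorem}

\begin{proof}
Apply Lemma~\ref{upper} with $N+1$ equal to the first index for which $\lambda_i\leq2^{-j}$. This gives
$$
\sum_{i:\,2^{-j-1}<\lambda_i\leq2^{-j}}\lambda_i^\gamma\phi_i(\x)^2\lesssim2^{j(1-\gamma-\kappa)},
$$
which is summable over $j\geq0$ when $\gamma>1-\kappa=\frac{n}{s+n}$. The Cauchy--Schwarz inequality handles points off the diagonal.

For the example assume $B({\mathbf 0},1)\subseteq\Om$. Take $\psi\in C_c^\infty(B({\mathbf 0},1))$ with $\int\psi=0$ and $\psi=1$ on $B({\mathbf 0},\frac12)$. The functions $\psi_j(\x)=\psi(2^j\x)$ are orthogonal, because each equals $1$ on the supports of the later ones. The series
$$
K=\sum_{j\geq1}j^{-1-s/n}2^{-js}\psi_j\otimes\psi_j
$$
converges absolutely in $C^s$. Here $\lambda_j\asymp j^{-1-s/n}2^{-j(s+n)}$ and $\phi_j({\mathbf 0})^2\asymp2^{jn}$. Hence $\lambda_j^{n/(s+n)}\phi_j({\mathbf 0})^2\asymp1/j$.
\end{proof}

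{\bf Growth of eigenvectors.} As observed in~\cite{Tak}, $\lambda_i\|\phi_i\|_{L_\infty}^2\leq C_K^{i-1}$. For $K\in C^s$ with $s<\infty$ we therefore have
$$
\|\phi_i\|_{L_\infty(\Om)}=\cO\big(\lambda_i^{-\frac{n}{2(s+n)}}\big),
$$
with $o$ in place of $\cO$ for integer $s$. Smooth kernels can have unbounded eigenvectors~\cite{Zhou}, and Lemma~\ref{construction} shows that this rate is sharp for every spectrum of a $C^s$ kernel. For noninteger $s$, the kernel attached to $c_N=\lambda_{N+1}^\kappa$ attains it along the indices $i_k$. For integer $s$, the choice $c_N=\sum_{i>N}\lambda_i+\varepsilon_N\lambda_{N+1}^\kappa$ shows that the factor $o(1)$ can decay arbitrarily slowly along these indices.

\medskip
{\bf Analytic kernels.} For analytic kernels the loss $\lambda_{N+1}^{-\varepsilon}$ in Theorem~\ref{main}(d) becomes logarithmic. For the Gaussian kernel on a cube, the upper bound below follows from the estimates of Dommel and Pichler~\cite{DP}, and we use their densities $\rho$.

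\begin{theorem}
If a Mercer kernel $K$ is real analytic in a neighbourhood of $\Om\times\Om$, then
$$
C_K^N=\cO\big(\lambda_{N+1}\log^{2n}(1/\lambda_{N+1})\big).
$$
On $\Om=[0,1]^n$ one cannot replace $\cO$ by $o$.
\end{theorem}

\begin{proof}
By compactness and Cauchy's estimates there is $h>0$ such that, for all $\x\in\Om$ and all $d$, the Taylor polynomial of degree $d$ at $(\x,\x)$ approximates $K$ on $B(\x,h)\times B(\x,h)$ with error $\lesssim2^{-d}$. By the cone property of Lipschitz domains, each $\x\in\Om$ is a vertex of a parallelepiped $\Pi_\x\subseteq\Om\cap B(\x,h)$ of fixed positive volume.

The orthonormal Legendre polynomials $L_k$ on $[0,1]$ satisfy $L_k(1)^2=2k+1$, so $\sum_{k\leq d}L_k(1)^2=(d+1)^2$. Using their products in affine coordinates on $\Pi_\x$, we represent evaluation at $\x$ on polynomials of degree at most $d$ by a function $\rho$ supported in $\Pi_\x$, with
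$$
\|\rho\|_{L_2}^2=(d+1)^{2n}/|\Pi_\x|,\qquad\|\rho\|_{L_1}\leq(d+1)^n .
$$
Lemma~\ref{basic} gives $C_K^N\lesssim(d+1)^{2n}(\lambda_{N+1}+2^{-d})$. For large $N$ take $d=\lceil\log_2(1/\lambda_{N+1})\rceil$.

For sharpness let $u_j$ be the $L_2$ normalization of $\sum_{2^j\leq k<2^{j+1}}L_k(1)L_k$, so that $u_j(1)^2=3\cdot4^j$. The polynomials $\phi_j(\x)=\prod_{v=1}^nu_j(x_v)$ are orthonormal on the cube. They are bounded by $e^{\cO(2^j)}$ on any fixed bounded subset of ${\mathbb C}^n$. If $\lambda_j=e^{-b2^j}$ with $b$ large, then $K=\sum_j\lambda_j\phi_j\otimes\phi_j$ is analytic near $\Om\times\Om$, and
$$
C_K^{j-1}\geq\lambda_j(3\cdot4^j)^n\asymp\lambda_j\log^{2n}(1/\lambda_j).
$$
\end{proof}

\end{document}
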